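# A SCATTER PLOT CERTIFIES ITS INTERVAL SCORE: THE MOST A POOLED STATISTIC CAN SAY ABOUT A POLICY CHOICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Erase the policy and task labels from a plot of real against simulated success. On three SIMPLER validations, the bare points still bound the regret of choosing a policy per task more tightly than the correlation does with the whole outcome table beside it. Earlier work converts agreement coefficients into regret one at a time. We convert the plot, of which every pooled coefficient is a function.

Over all tables with $K$ policies and a given distribution of points, the worst regret equals the least Winkler interval score, at coverage $1-2/K$, of a prediction band obeying two monotonicity conditions. Fixing the task count $T$ lowers it by at most $(1-1/K)/T$, which is sharp for $K\ge3$. Every per-cell loss whose average bounds the regret lies pointwise above such a score. For pass-fail outcomes the certificate has a closed form.

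Tasks whose policies are independent draws already attain more than 40.7% of this worst case, and we find the best constant for every $K$. On a Gaussian plot the certificate grows like $\sqrt{\log K}$, against $\sqrt K$ for the correlation. Yet with at most nine policies, no pooled statistic improves there on the correlation's bound by more than 21%.

## 1 INTRODUCTION

Twenty-four unlabelled points show that choosing a policy per task with SIMPLER's variant aggregation (Li et al., 2024) loses at most .291 in real success rate. The correlation of those points allows .498, even to a reader who holds every real outcome. So the coefficient discards something that matters to the choice. This paper determines how much any coefficient could keep.

Anonymous (2026) computes the worst regret that a Pearson correlation leaves open, and finds it large. Viola (2026) sharpens the bound that needs no outcome table and gives the exact bounds for Kendall's and Spearman's coefficients. All three statistics are *pooled*: they read the pairs (outcome, score) and ignore which pairs share a task. So do mean squared error, calibration error, precision, recall and the area under a pooled ROC curve. Is the weakness in the coefficients tried so far, or in pooling?

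Fix the plot, and let an adversary deal its points into tasks of $K$ policies. The largest regret it can arrange is the most that any pooled statistic can certify.

**The answer is a forecasting score.** Draw a band around the points. Charge each point the band's width, plus $K$ times its distance outside the band. This is the interval score of Winkler (1972). Under two shape conditions its average bounds the regret, and the best band meets the worst dealing exactly (Thm. 1). The identity extends to shortlists, to selecting several policies, and to plots coloured by policy (Props. 1 and 2).

**Where the weakness lies depends on the policy count.** With many policies, the plot can certify a small regret while all three coefficients certify nothing. With few policies and Gaussian residuals, the correlation already extracts most of what the plot holds (Cor. 2). Forbidding the adversary to coordinate policies within a task gains less than a factor of 2.46 (Thm. 3).

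**The certificate needs no complete table.** It can be estimated from randomly sampled cells with noisy outcomes, and then bounds regret against the true rates (Prop. 3).

## 2 WHAT A SCATTER PLOT CERTIFIES

**Setting.** We follow Anonymous (2026). A *board* $p\in[0,1]^{K\times T}$ holds the real outcomes of $K\ge2$ policies on $T$ tasks, and $y\in\mathbb R^{K\times T}$ holds an evaluator's scores. A *cell* is a pair $z=(p_z,y_z)$, and a *column* is the $K$ cells of one task. The evaluator chooses a column's top-scored cell, with ties going to the lower outcome. The *loss* $\ell$ is the column's largest outcome minus the chosen one. The regret $R$ is the mean loss over tasks.

The *plot* is the multiset of all $N=KT$ cells, and $\mu$ is the law of a uniformly drawn point of it. Let $\varepsilon^\star$ be the largest regret over all dealings of these $N$ points into $T$ columns. For any law $\mu$ on cells, put

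$$V_K(\mu)=\sup\Big\{\mathbb E\,\ell(Z_1,\dots,Z_K):\ \tfrac1K\textstyle\sum_i\mathrm{law}(Z_i)=\mu\Big\}.\tag{1}$$

For a plot, (1) is a linear program with rational constraints. It is therefore the largest regret among boards, of any task count, whose points have law $\mu$.

A *band* is a pair of functions $w\le u$ of the score. Its *interval score* at a cell is

$$I(p,y)=u(y)-w(y)+K\big(p-u(y)\big)_++K\big(w(y)-p\big)_+ .\tag{2}$$

This is the standard score for a central prediction interval of coverage $1-2/K$ (Gneiting & Raftery, 2007). Call the band *admissible* if

$$W=u-w\ \text{ is nonincreasing}\qquad\text{and}\qquad A=u-W/K\ \text{ is nondecreasing}.\tag{3}$$

**Lemma 1 (the per-cell certificates).** *Let $\mathcal Z$ be any set of cells and $\varphi:\mathcal Z\to\mathbb R$. The inequality $\frac1K\sum_i\varphi(z_i)\ge\ell(z_1,\dots,z_K)$ holds on all of $\mathcal Z^K$ if and only if $\varphi\ge I$ on $\mathcal Z$ for some admissible band.*

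**Theorem 1 (the certificate of a plot).** *For every finitely supported $\mu$,*

$$V_K(\mu)=\min\{\mathbb E_\mu I:\ \text{the band is admissible}\}.$$

*The supremum in (1) is attained by columns that each hold at most three distinct points.*

A costly column needs a poor cell on top, a good cell scored below it, and $K-2$ companions scored below it too. The function $A$ prices the good cell and $W$ prices a companion. A lower score lets a cell serve under more top cells, which gives both conditions in (3). The upper edge $u$ need not be monotone. App. A proves all statements.

The minimum is a linear program with $O(N)$ variables and constraints. It allows points to be split between columns, which a board with exactly $T$ tasks does not. The difference is less than one task's worth of regret.

**Theorem 2 (a fixed task count).** *Every plot of $KT$ points satisfies*

$$V_K(\mu)-\frac{1-1/K}{T}\ \le\ \varepsilon^\star\ \le\ V_K(\mu).$$

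*For every $K\ge3$ and every $T$, some plot attains the left bound. The value $\varepsilon^\star$ is computable in $O(NT^2)$ operations after sorting.*

Any valid regret bound computed from the plot and $K$ is at least $\varepsilon^\star$. If it reads only $\mu$ and $K$, it is at least $V_K(\mu)$. The least admissible interval score is thus the optimal statistic of the pooled distribution.

**The gain can be total.** Spread points uniformly over a strip of height $\varepsilon$ about the diagonal of the unit square. Move a share $\varepsilon/K$ of them to the two off-diagonal corners. The strip is an admissible band, so $V_K\le2\varepsilon$ for every $K$. The Pearson, Kendall and Spearman coefficients stay bounded away from one. Viola (2026, Thm. 1) shows that they allow regret 1 once $1-r^2\ge2.92/K$, $1-\tau\ge2/K^2$ and $1-r_{\rm S}\ge4/K^3$ respectively. For large $K$ all three are vacuous. The corners also make the largest per-cell error vacuous.

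**Three published validations.** Table 1 applies Theorem 1 to SIMPLER. The plot beats the correlation on all three, although only the correlation is given the board. The mean maximum rank violation (MMRV) uses task labels, so it is not pooled. It beats the plot twice and loses once.

*Table 1: Worst per-task regret under each summary. App. B verifies the plot column. The other columns are from Anonymous (2026, Tables 1 and 3).*

| validation | $K$ | plot, no board | $r$, with board | MMRV, no board | MMRV, with board | realised |
|---|---|---|---|---|---|---|
| WidowX | 3 | **.098** | .165 | .042 | .042 | .042 |
| Google, visual matching | 6 | **.204** | .335 | .148 | .128 | .017 |
| Google, variant aggregation | 6 | **.291** | .498 | .498 | .310 | .197 |

**Pass-fail outcomes.** When a verifier picks one of $K$ answers, the plot amounts to a pooled ROC curve and a base rate. For a threshold $t$, write $\mathrm{FP}(t)=\mu(p=0,\,y\ge t)$, $\mathrm{FN}(t)=\mu(p=1,\,y<t)$ and $Q(t)=\mu(y<t)$.

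**Corollary 1.** *If $\mu$ is finitely supported with outcomes in $\{0,1\}$, then*

$$V_K(\mu)=\min_t\Big\{K\,\mathrm{FP}(t)+\min\big(K\,\mathrm{FN}(t),\,Q(t)\big)\Big\}.$$

One false positive can spoil a task. A false negative can spoil a further task only if every answer to that task falls below the threshold.

**Two other decisions.** A *shortlist* keeps the $k<K$ top-scored cells of each column, and loses the best outcome minus the best one kept. A *top-$k$ selection*, with $2k\le K$, loses the mean of the $k$ best outcomes minus the mean of the $k$ kept. Ties again favour lower outcomes.

**Proposition 1.** *Let $(\alpha,\beta)=(k/K,\,1/K)$ for a shortlist and $(k/K,\,k/K)$ for a top-$k$ selection. Theorem 1 holds for that decision's loss, with $A=u-\beta W$ in (3) and*

$$I=W+(p-u)_+/\beta+(w-p)_+/\alpha.\tag{4}$$

A longer shortlist therefore discounts overrated cells and does nothing about underrated ones.

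**A plot coloured by policy.** Colours reveal each policy's own law $\mu_i$. The worst case over all task counts is then again a small convex program.

**Proposition 2.** *For finitely supported $\mu_1,\dots,\mu_K$, the largest $\mathbb E\,\ell$ over columns with $Z_i\sim\mu_i$ is the minimum of*

$$\sum_i\mathbb E_{\mu_i}\max\{b_i(y),\ p-A_i(y),\ D_i(y)-p\},\qquad D_i=\max_{j\ne i}\Big(A_j-\sum_{m\ne i,j}b_m\Big),$$

*over nondecreasing $A_i$ and nonincreasing $b_i$ with $\sum_ib_i\ge0$.*

## 3 THE BAR THAT POOLING SETS

Could a better pooled statistic rescue a typical validation? When the residuals have the same law at every score, the shape conditions cost nothing. For the next statement only, outcomes may be any real numbers.

**Corollary 2.** *Let $p=f(y)+e$ under $\mu$, with $f$ nondecreasing, $e$ independent of $y$, and $f(y)$ and $e$ integrable. Then $V_K(\mu)$ is the mean of the top $1/K$ of the law of $e$ minus the mean of its bottom $1/K$.*

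Take $(p,y)$ jointly normal with correlation $r\ge0$ and outcome variance $\sigma^2$. With $\phi$ and $\Phi$ the standard normal density and distribution function,

$$V_K=2K\,\phi\big(\Phi^{-1}(1/K)\big)\,\sigma\sqrt{1-r^2}\ \sim\ \sigma\sqrt{8(1-r^2)\ln K}.$$

From $r$ and $\sigma$ alone, the proof of Anonymous (2026, Cor. 2) gives $R\le\sigma\sqrt{2K(1-r^2)}$.

*Table 2: Certificates on a Gaussian plot, in units of $\sigma\sqrt{1-r^2}$.*

| $K$ | 2 | 3 | 6 | 9 | 100 | 1000 |
|---|---|---|---|---|---|---|
| whole plot | 1.60 | 2.18 | 3.00 | 3.41 | 5.33 | 6.73 |
| $r$ and $\sigma$ | 2.00 | 2.45 | 3.46 | 4.24 | 14.14 | 44.72 |

For $2\le K\le9$ the ratio lies between .79 and .90. At $\sigma=.25$ and three policies, a regret of .05 can be certified only if $r>.995$, whichever pooled statistic is published. At a thousand policies the coefficient becomes the main obstacle: the plot tolerates 44 times the residual variance for the same certificate.

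**Restricting to independent policies.** The adversary in (1) may place exactly one overrated and one underrated cell in each task. Sampled answers to a prompt cannot be coordinated in this way. So let each task be a random law $\nu$ with mean $\mu$, and let its $K$ cells be independent draws from $\nu$. Write $V^{\rm ind}_K(\mu)$ for the supremum of $\mathbb E\,\ell$ over such models.

**Theorem 3 (independent policies).** *Put*

$$h_K(q)=1-2(1-q)^K+(1-2q)^K,\qquad \kappa_K=\max_{0<q\le1/2}\frac{h_K(q)}{Kq}.$$

*Every finitely supported $\mu$ satisfies $\kappa_KV_K(\mu)\le V_K^{\rm ind}(\mu)\le V_K(\mu)$, and no constant larger than $\kappa_K$ is valid. Moreover $\kappa_K>.407$ for all $K$, and*

$$\kappa_K\to\max_{\lambda>0}\frac{(1-e^{-\lambda})^2}{\lambda}=.4072\ldots$$

Differences between tasks, with no coordination inside them, thus produce two fifths of the worst case on every plot.

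## 4 WHAT TO PUBLISH

The rank statistic needs several policies run for real on the same task. The interval score needs only single cells. It is also convex in the outcome, so unbiased trial noise errs on the safe side.

**Proposition 3.** *Let $\mu$ be any law on $[0,1]\times\mathbb R$. Draw $n$ independent cells from it, and observe each outcome through an independent measurement $\hat p\in[0,1]$ whose mean given the cell is $p$. If $\hat\mu$ is the empirical law of the points $(\hat p,y)$, then for every $K\ge2$,*

$$\mathbb E\big(V_K(\mu)-V_K(\hat\mu)\big)_+\le12\sqrt{K/n}.$$

By (1), $V_K(\mu)$ bounds the true expected regret of any deployment whose cells have pooled law $\mu$. That includes new tasks, new policies, and more policies than were ever compared on hardware.

**Recommendation.** A validation that reports a pooled statistic should publish:

1. The value $V_K(\hat\mu)$ at the policy counts for which the evaluator is offered.
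2. The band that attains it, so that a reader can check the bound against the plot.
3. A within-task statistic as well, whenever complete columns exist. Beyond Theorem 2, further gains must come from labels.

## 5 RELATED WORK

The worst-case framing, the board and the tie rule are those of Anonymous (2026). That paper and Viola (2026) price individual statistics. Landesberg (2026) shows that a global correlation does not identify best-of-$n$ performance. Theorems 1 and 2 give the limit for all pooled statistics at once.

Sharp bounds for order statistics of one arbitrarily dependent variable are due to Lai & Robbins (1976) and Rychlik (2001). The tail means and slicing construction in Corollary 2 come from that theory. Okolewski & Kaluszka (2008) bound expectations of concomitants, of which the chosen outcome is one. Natarajan et al. (2014) bound the regret of a fixed decision under given marginals. Here the decision moves with the coupling, which is what produces (3).

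At $K=2$, Theorem 1 reduces to the known equality between $L_1$ distance to monotonicity and a heaviest matching of violated pairs (Berman et al., 2014). The companion constraint, and with it the band's width, appears from $K=3$. We know of no earlier link between the interval score and selection regret.

Dorner et al. (2025) derive best-of-$n$ accuracy from a single query's ROC curve under independent sampling, whereas Corollary 1 uses the curve pooled over queries. Theorem 3 is a correlation gap in the spirit of Agrawal et al. (2012), with conditional independence in place of independence. The rounding in Theorem 2 starts from systematic sampling (Madow, 1949).

## 6 SCOPE AND LIMITATIONS

Optimality is among summaries that read the plot and $K$. A summary that uses task labels, or a reader who holds the board, can do better. None of the three plots in Table 1 certifies five points.

We price following the evaluator's ranking on each task. We do not price shipping one policy everywhere, or find the best randomised rule.

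Proposition 3 needs validation and deployment cells to share a law. It is one-sided, since few trials per cell can inflate the certificate greatly. Its constant is too large to help on tables as small as SIMPLER's.

## REPRODUCIBILITY AND AI USE STATEMENT

A language model wrote this paper, and no code was run. Each plot value in Table 1 has matching upper and lower witnesses in App. B. The SIMPLER rates were recalled rather than transcribed. They reproduce the correlation and realised regret that Anonymous (2026) prints for each of the three validations. No theorem depends on them.

## A PROOFS

**Standing conventions.** A *leader* is a cell of largest outcome in its column. A triple of cells $(c,l,f)$ is *ordered* if $y_c\ge y_l$ and $y_c\ge y_f$. Its members may coincide.

### A.1 Lemma 1, Theorem 1 and Proposition 1

We treat the three decisions together. The per-task choice is the shortlist with $k=1$. Put $\gamma=1-\alpha-\beta\ge0$. A band is equivalently a pair $(A,W)$ with $W\ge0$, through $u=A+\beta W$ and $w=u-W$. At most one penalty in (4) is positive, so

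$$I=\max\Big\{W,\ \frac{p-A}{\beta},\ \frac{A-\gamma W-p}{\alpha}\Big\}.\tag{5}$$

Consider the condition

$$\alpha\varphi(c)+\beta\varphi(l)+\gamma\varphi(f)\ \ge\ p_l-p_c\quad\text{for all ordered triples in }\mathcal Z.\tag{6}$$

Taking $c=l=f$ shows that (6) forces $\varphi\ge0$.

*Step 1: (6) holds exactly when $\varphi$ lies above an admissible score.* For an admissible band and an ordered triple, (5) and monotonicity give

$$\alpha I(c)\ge A(y_c)-\gamma W(y_c)-p_c,\qquad \beta I(l)\ge p_l-A(y_c),\qquad \gamma I(f)\ge\gamma W(y_c).$$

Their sum is (6) for $I$, and hence for any $\varphi\ge I$.

Conversely, assume (6). For each score $t$ occurring in $\mathcal Z$, define

$$W(t)=\inf_{z:\,y_z\le t}\varphi(z),\qquad A(t)=\sup_{z:\,y_z\le t}\big(p_z-\beta\varphi(z)\big).$$

Both are finite, since $\varphi\ge0$ and $p\le1$. The function $W$ is nonnegative and nonincreasing, and $A$ is nondecreasing.

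Let $z$ have score $t$. By definition $\varphi(z)\ge W(t)$ and $\varphi(z)\ge(p_z-A(t))/\beta$. Apply (6) with $c=z$, and optimise over $l$ and $f$ of score at most $t$. This gives $\alpha\varphi(z)\ge A(t)-\gamma W(t)-p_z$. By (5), $\varphi(z)\ge I(z)$.

*Step 2: (6) holds exactly when the mean of $\varphi$ bounds the loss on every column.* The *column of a triple* has $\alpha K=k$ copies of $c$, $\beta K$ copies of $l$ and $\gamma K$ copies of $f$. If the triple is ordered, $c$ has the top score, so the tie rule keeps only cells of outcome at most $p_c$. This column loses at least $p_l-p_c$. A bound on all columns therefore implies (6).

Conversely, assume (6) and take a column of positive loss. Columns of zero loss are covered by $\varphi\ge0$.

For a shortlist, a leader $l$ is not kept. Let $f$ minimise $\varphi$ over the other $K-k-1$ cells not kept, or put $f=l$ if $\gamma=0$. Average (6) over the kept cells $c$. The left side is at most the column mean of $\varphi$, and the right side is at least the loss.

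For a top-$k$ selection, fix a set of $k$ best cells. Pair the $m\le k$ kept cells outside it with its $m$ members that are not kept. At least $K-2k$ cells lie in neither set. Let $f$ minimise $\varphi$ among them, or let $f$ be any cell not kept if $\gamma=0$. Sum (6) over the pairs and divide by $k$. The right side is the loss. On the left, each paired cell has weight $1/K$ and $f$ has weight $m\gamma/k\le(K-2k)/K$. So the left side is at most the column mean.

Steps 1 and 2 prove Lemma 1.

*Step 3: duality.* Let $\mathcal Z$ be the finite support of $\mu$. Maximise $\sum\pi(c,l,f)(p_l-p_c)$ over weights $\pi\ge0$ on ordered triples, subject to

$$\sum\pi(c,l,f)\,(\alpha\delta_c+\beta\delta_l+\gamma\delta_f)=\mu.\tag{7}$$

Constant triples make this feasible, and (7) forces total weight one. The dual minimises $\mathbb E_\mu\varphi$ subject to (6). By linear programming duality and Step 1, both optima are attained and equal $v=\min\mathbb E_\mu I$.

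The columns of an optimal $\pi$ are feasible for (1) and have expected loss at least $v$. By Step 2, every feasible random column has expected loss at most $v$. ∎

### A.2 Theorem 2

The upper bound holds because a uniformly drawn column of any dealing is feasible for (1).

Number the points $1,\dots,N$ by increasing score, and within ties by decreasing outcome. Every column then chooses its highest number. A *schedule* is a pair of sequences $(C_n,L_n)_{n=0}^N$ that start at zero, have increments in $[0,1]$, and satisfy

$$C_n\le L_n,\qquad C_N=L_N,\qquad (K-1)C_n+L_n\le n.\tag{8}$$

Its *value* is $\sum_np_n(\Delta L_n-\Delta C_n)$.

*Step 1: some schedule has value $TV_K(\mu)$.* Take an optimal random column. Give each entry the number of a uniformly chosen point equal to it, so that each number occurs $1/T$ times in expectation. When the loss is positive, mark the chosen entry and one leader. Let $C_n$ be $T$ times the probability that there is a marked chosen entry numbered at most $n$. Define $L_n$ likewise for the leader.

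Only the last condition of (8) needs checking. A column counted by $C_n$ has $K$ entries numbered at most $n$. One counted by $L_n$ but not by $C_n$ has at least one. Hence $KC_n+(L_n-C_n)\le n$. The value is $T\,\mathbb E\,\ell$ by construction.

*Step 2: the best integer schedule has value $T\varepsilon^\star$.* The same marking turns a dealing into an integer schedule of value $TR$.

Conversely, take an integer schedule. Wherever both sequences step together, delete both steps. This preserves (8) and the value. Let $c_1<\dots<c_m$ and $l_1<\dots<l_m$ be the remaining steps. They are disjoint, and $l_j<c_j$.

At $n=c_j$, the count of unmarked points up to $n$ is $n-C_n-L_n\ge(K-2)j$. So for $j=1,\dots,m$ in turn we can complete $\{c_j,l_j\}$ to a column, using unused unmarked points below $c_j$. That column loses at least $p_{l_j}-p_{c_j}$. Deal the remaining points arbitrarily.

Since (8) gives $C_n\le L_n\le T$, dynamic programming over $(n,C_n,L_n)$ finds the best integer schedule in $O(NT^2)$ operations.

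*Step 3: rounding.* Take the schedule of Step 1 and $U$ uniform on $[0,1)$. Put $C'_n=\lfloor C_n+U\rfloor$ and $L'_n=\lfloor L_n+U\rfloor$. These sequences have expected value $TV_K(\mu)$. They meet every requirement of a schedule, except that the last condition weakens to

$$(K-1)C'_n+L'_n\le n+\lfloor KU\rfloor .$$

If $U<1/K$, they form a schedule. Otherwise replace them by $(C'_n-1)_+$ and $(L'_n-1)_+$. Where $C'_n\ge1$, the left side falls by $K$. Where $C'_n=0$, it is at most $L'_n\le n$. The result is therefore a schedule.

The replacement removes at most one step of each sequence, so it costs at most 1. It is made with probability $1-1/K$. Hence $T\varepsilon^\star\ge TV_K(\mu)-(1-1/K)$.

*Step 4: sharpness.* Let $K\ge3$ and let the scores be distinct. Give point $K-1$ outcome 0 and every other point outcome 1. Only $K-2$ points lie below the zero, so no dealing chooses it, and $\varepsilon^\star=0$.

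With probability $(K-1)/N$, take the column of points $1,\dots,K-1$ with one of them, chosen uniformly, repeated. Otherwise take $K$ copies of a uniformly chosen other point. This is feasible for (1) and has expected loss $(K-1)/N=(1-1/K)/T$. ∎

### A.3 Corollary 1

The band $\{0\}$ below $t$ and $\{1\}$ from $t$ on is admissible, and scores $K\,\mathrm{FP}(t)+K\,\mathrm{FN}(t)$. So is the band $[0,1]$ below $t$ and $\{1\}$ from $t$ on, which scores $K\,\mathrm{FP}(t)+Q(t)$. Thus $V_K\le v$, where $v$ is the stated minimum.

Put $m=v/K$. Extreme thresholds show that $v\le1$ and that failures have mass at least $m$. We set aside chosen cells, leaders and companions in turn.

The chosen cells are the highest-scored failures, of total mass $m$. Their mass below $t$ is $C(t)=(m-\mathrm{FP}(t))_+$. The definition of $v$ gives $C\le\mathrm{FN}$ and $KC\le Q$.

For the leaders, define

$$L(t)=\mathrm{FN}(t)+\max_{s\ge t}\big(C(s)-\mathrm{FN}(s)\big).$$

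Then $L\ge C$, the difference $\mathrm{FN}-L$ is nondecreasing, and $L$ runs from 0 to $m$. Also $L$ is nondecreasing. Indeed, for $t<t'$, a term of $L(t)$ with $s\ge t'$ is at most $L(t')$, and one with $s<t'$ is at most $C(s)\le L(t')$. So $L(t)$ is the mass below $t$ of a portion of the successes.

We claim that $(K-1)C+L\le Q$. If $C(t)=0$, then $L(t)\le\mathrm{FN}(t)\le Q(t)$. If $C(t)>0$, every failure scored at least $t$ is chosen. Let $s$ attain the maximum, and put $D=C(s)-C(t)$ and $E=\mathrm{FN}(s)-\mathrm{FN}(t)$. Then

$$Q(t)=Q(s)-D-E\ \ge\ KC(t)+(K-1)D-E\ \ge\ (K-1)C(t)+L(t).$$

The companions are the lowest-scored remaining cells, of total mass $(K-2)m$. By the claim, their mass below $t$ is at least $(K-2)C(t)$.

Coupling the three portions by score quantiles gives ordered triples of total weight $v$, each with loss 1. Put the remaining mass in constant columns. ∎

### A.4 Proposition 2

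Let $\mathcal Z$ be the union of the supports. By linear programming duality, the maximum equals the least $\sum_i\mathbb E_{\mu_i}\varphi_i$ subject to $\sum_i\varphi_i(z_i)\ge\ell$ on $\mathcal Z^K$.

The stated integrands satisfy this constraint. Let policy $i$ be chosen, at score $t$. Their sum is always at least $\sum_mb_m(t)\ge0$. If $j\ne i$ leads, it is also at least

$$D_i(t)-p_i+p_j-A_j(t)+\sum_{m\ne i,j}b_m(t)\ \ge\ p_j-p_i .$$

Conversely, given feasible $\varphi_i$, put $b_i(t)=\min_{y_z\le t}\varphi_i(z)$ and $A_i(t)=\max_{y_z\le t}(p_z-\varphi_i(z))$. These have the required monotonicity, and $\ell\ge0$ gives $\sum_ib_i\ge0$.

For $z$ of score $t$, the definitions give $\varphi_i(z)\ge\max\{b_i(t),\,p_z-A_i(t)\}$. Now give $z$ to policy $i$, the maximiser for $A_j(t)$ to policy $j$, and the minimisers for $b_m(t)$ to the others. The constraint on this column, for each $j\ne i$, yields $\varphi_i(z)\ge D_i(t)-p_z$. ∎

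### A.5 Corollary 2

Let $q^-\le q^+$ be the $1/K$ and $1-1/K$ quantiles of $e$. The band $[f+q^-,\,f+q^+]$ is admissible. Its mean score is

$$\big(q^++K\,\mathbb E(e-q^+)_+\big)-\big(q^--K\,\mathbb E(q^--e)_+\big),$$

which is the stated difference of tail means. It bounds $V_K$ by the "if" part of Lemma 1, whose proof does not use bounded outcomes.

For the lower bound, give all $K$ cells one random score. Independently, draw the $i$th residual from the $i$th lowest slice of mass $1/K$ of the law of $e$. The lowest slice is chosen and the highest leads, so the expected loss is the same difference.

Ties at the top are not needed when $y$ has no atoms. Write the common score as $G^{-1}(U)$ with $U$ uniform, and give the first cell the score $G^{-1}(U+\eta\bmod1)$ instead. The marginals are unchanged, and that cell is strictly first with probability $1-\eta$. By integrability the expected loss tends to the same value as $\eta\to0$. ∎

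### A.6 Theorem 3

The upper bound is immediate from (1). Note that $h_K(q)$ is the probability that $K$ independent draws include both of two roles, each of probability $q$.

*The maximum is attained at some $q\ge1/K$.* Let $g(m)=(1-2^{1-m})/m$. Conditioning on the number of draws that take either role gives

$$\frac{h_K(q)}{Kq}=2\,\mathbb E\,g\big(1+\mathrm{Bin}(K-1,2q)\big).$$

The derivative is a positive multiple of $\mathbb E[g(M+2)-g(M+1)]$, where $M\sim\mathrm{Bin}(K-2,2q)$. The values $g(1),\dots,g(6)$ are $0,\frac14,\frac14,\frac7{32},\frac3{16},\frac{31}{192}$. For $m\ge6$ we have $g(m)-g(m+1)\le\frac1{m(m+1)}$. So the first increment is $\frac14$ and all are at least $-\frac1{32}$. For $q\le1/K$, $\Pr(M=0)\ge e^{-2}>\frac18$, and the derivative is positive.

*The lower bound.* Fix a maximiser $q\ge1/K$, and draw $(c,l,f)$ from an optimal $\pi$ in (7). With probability $1/(Kq)$ let

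$$\nu=q\delta_c+q\delta_l+(1-2q)\delta_f,$$

and otherwise let $\nu=\delta_f$. By (7), the mean of $\nu$ is $\mu$. A column that draws both $c$ and $l$ loses at least $p_l-p_c$, and any other loses at least zero. The expected loss is therefore at least $\kappa_KV_K(\mu)$.

*Sharpness.* Let $\mu$ put mass $1/K$ on $(p,y)=(0,2)$, mass $1/K$ on $(1,1)$, and the rest on $(0,0)$. A column loses 1 if it holds both of the first two points, and otherwise loses nothing. So $V_K=1$.

If $\nu$ gives those two points masses $q_1$ and $q_2$, convexity bounds its expected loss:

$$1-(1-q_1)^K-(1-q_2)^K+(1-q_1-q_2)^K\ \le\ h_K\Big(\frac{q_1+q_2}2\Big)\ \le\ \kappa_KK\,\frac{q_1+q_2}2 .$$

Averaging over $\nu$ gives $V_K^{\rm ind}\le\kappa_K$.

*The size of $\kappa_K$.* For $K\le4$, taking $q=\frac12$ gives at least $\frac7{16}$. For $K\ge5$, put $\lambda=\frac54$, $q=\lambda/K\le\frac14$ and $\psi(s)=-s-\ln(1-s)$. Then

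$$h_K(q)-(1-e^{-\lambda})^2=2e^{-\lambda}\big(1-e^{-K\psi(q)}\big)-e^{-2\lambda}\big(1-e^{-K\psi(2q)}\big).$$

On $(0,\frac14]$, the derivatives of $\psi(2q)$ and $\psi(q)$ have ratio $4(1-q)/(1-2q)\le6$. So $\psi(2q)\le6\psi(q)$, and the second bracket is at most six times the first. Since $6e^{-\lambda}<2$, the difference is nonnegative. Hence $\kappa_K\ge(1-e^{-\lambda})^2/\lambda>.407$.

Finally, $h_K(\lambda/K)/\lambda$ converges to $(1-e^{-\lambda})^2/\lambda$ locally uniformly on $\lambda\ge1$, and is at most $1/\lambda$. So the maxima converge. ∎

### A.7 Proposition 3

Here (5) reads $I=\max\{W,\ K(p-A),\ K(A-p)-(K-2)W\}$. For $p\in[0,1]$, clipping $A$ to $[0,1]$ cannot raise $I$, because any term that increases remains nonpositive. Then capping $W$ at $K/(K-1)$ cannot raise it either, because wherever the cap binds the third term is at most $K/(K-1)$. Both operations preserve admissibility. By Theorem 1, $V_K(\hat\mu)$ is the empirical score of such a bounded band, which we extend to $\mathbb R$ as a step function.

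Fix a random column feasible for (1). Realise each sampled cell as a uniform entry of an independent copy of it. In a column of positive loss, mark the chosen entry, one leader and the $K-2$ others, with indicators $1_c$, $1_l$ and $1_f$. Mark nothing in other columns. Then $I(\hat p,y)\ge J$, where

$$J=K\hat p\,(1_l-1_c)+A(y)\,K(1_c-1_l)+W(y)\big(1_f-(K-2)1_c\big).$$

For each fixed admissible band, the first term has mean $\mathbb E\,\ell$. The other two have nonnegative means, since the chosen entry has the top score. Hence $\mathbb E\,\ell-V_K(\hat\mu)$ is at most the largest deviation, over bounded admissible bands, of the sample mean of $J$ from its expectation.

The first term has second moment at most $2K$, so its expected deviation is at most $\sqrt{2K/n}$.

Each other term has the form $\xi M(y)$, with $M$ monotone and valued in $[0,1]$. Such an $M$ is a mixture of indicators of half-lines. Symmetrisation, followed by Doob's $L_2$ inequality along the sample sorted by score, bounds the expected largest deviation by $4\sqrt{\mathbb E\xi^2/n}$. For the second term, $\mathbb E\xi^2\le2K$. For the third,

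$$\mathbb E\xi^2\le\Big(\frac K{K-1}\Big)^2\,\frac{(K-2)+(K-2)^2}{K}\le K .$$

The total is $(5\sqrt2+4)\sqrt{K/n}<12\sqrt{K/n}$. Let $\mathbb E\,\ell$ increase to $V_K(\mu)$. ∎

## B THE THREE PLOTS

Only the order of the scores matters. We list outcomes in thousandths, numbered as in App. A.2, and use the number as the score. Each board has $T=4$.

An entry $(c,l;x)$ gives weight $x$ to choosing point $c$ while point $l$ leads. Each list satisfies (8) and uses no point with total weight above one. The filling in App. A.2 applies equally to divisible points, so $V_K$ is at least the list's value divided by four. Each band is admissible and gives the matching upper bound.

**WidowX** ($K=3$).

- Outcomes: 0, 0, 0, 0, 125, 0, 250, 83, 333, 233, 417, 433.
- Pairs: $(6,5;1)$, $(8,7;1)$, $(10,9;1)$, of value 392.
- Band: width zero, at 0 on points 1–6, 83 on 7–8, 233 on 9–10, 417 on 11 and 433 on 12.
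- Mean score: $3\cdot392/12=98$.

**Google, visual matching** ($K=6$).

- Outcomes: 0, 0, 133, 74, 350, 17, 185, 185, 0, 293, 407, 333, 481, 450, 583, 633, 796, 760, 630, 920, 870, 733, 907, 853.
- Pairs: $(6,5;\frac12)$, $(9,5;\frac12)$, $(9,7;\frac12)$, $(12,11;\frac16)$, $(19,17;1)$, $(22,20;1)$, $(24,23;\frac13)$, of value $817\frac13$.
- Band: $[0,168]$ on 1–2, $[17,185]$ on 3–9, $[219,293]$ on 10, $[333,407]$ on 11–12, $[407,481]$ on 13–14, $[559,633]$ on 15–16, $[686,760]$ on 17–19, $[796,870]$ on 20–22 and $[853,907]$ on 23–24.
- Mean score: $(2582+6\cdot387)/24=204\frac13$.

**Google, variant aggregation** ($K=6$).

- Outcomes: 0, 0, 293, 333, 185, 133, 185, 350, 17, 0, 407, 74, 796, 630, 870, 450, 481, 583, 760, 633, 733, 920, 907, 853.
- Pairs: $(10,8;1)$, $(12,11;\frac8{15})$, $(16,15;1)$, $(17,13;\frac15)$, $(18,13;\frac15)$, $(20,13;\frac25)$, $(24,22;\frac23)$, of value $1163\frac1{15}$.
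- Band: $[0,333]$ on 1–10, $[74,407]$ on 11–12, $[463,796]$ on 13–16, $[481,792.4]$ on 17, $[583,772]$ on 18, $[633,762]$ on 19–20, $[700,767]$ on 21 and $[853,920]$ on 22–24.
- Mean score: $(6354.4+6\cdot104)/24=290\frac{23}{30}$.

On points 13–20 of the last plot, the upper edge falls from 796 to 762 while $A$ stays at 740.5. This optimal band therefore uses the freedom that (3) leaves beyond a monotone fit.
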